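# Optimal Quasi-Monte Carlo Feature Maps for Laplacian and Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Avron, Sindhwani, Yang and Mahoney showed that the average case error of a Fourier feature map is a multiple of its squared *box discrepancy*. We determine how small this quantity can be, including the leading constant, in every fixed dimension and for a class of heavy-tailed spectral densities that covers the Laplacian and all Matérn kernels. For the Laplacian kernel with $s$ equally weighted features, the minimum is asymptotic to an explicit multiple of $s^{-3/2}(\log s)^{d-1}$, whereas Monte Carlo gives order $s^{-1}$. We also find the exact asymptotics for unbiased random features and for weighted features. The upper bounds use patches of lattices, and the lower bounds use a localized linear programming bound from sphere packing.

## 1 Introduction

Kernel methods turn linear learning algorithms into nonlinear ones, at the cost of a Gram matrix whose size is quadratic in the number of examples. Rahimi and Recht (2007) avoid this cost for shift-invariant kernels $k(x-z)$ with a representation
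$$k(u)=\int_{\mathbb R^d}e^{-iu\cdot w}p(w)\,dw,$$
where $p$ is a probability density. A sequence $S=(w_1,\dots,w_s)$ defines the feature map $x\mapsto s^{-1/2}(e^{-ix\cdot w_l})_{l\le s}$, and with it the approximation
$$k_S(u)=\frac1s\sum_{l=1}^se^{-iu\cdot w_l}.$$

Avron et al. (2014) proposed choosing $S$ by Quasi-Monte Carlo (QMC) methods. Their main theorem states that, for $u$ uniform on $\Box b=\prod_j[-b_j,b_j]$,
$$\mathbb E_u|k(u)-k_S(u)|^2=\frac{\pi^d}{\prod_jb_j}\,D^{\Box}(S)^2,\tag{1}$$
where the box discrepancy $D^\Box(S)$ is a worst-case integration error in a Paley–Wiener space. Averaging over Monte Carlo sequences gives $D^\Box(S)^2=O(1/s)$ for some $S$. They leave the design of sequences with provably small box discrepancy open. Their construction needs a product density, which excludes the Matérn kernel.

Our goal is to find the asymptotic minimum of (1). For the Laplacian kernel $k(u)=e^{-\|u\|_1/\ell}$, for example, we prove
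$$\inf_{|S|=s}D^\Box(S)^2\sim\frac{4\sqrt2}{3}\Big(\frac{\sqrt5-1}{2}\Big)^{5/2}\frac{\prod_j(b_j/2\pi)^{3/2}}{(\pi\ell)^{d/2}(d-1)!}\cdot\frac{(\log s)^{d-1}}{s^{3/2}}.$$
The underlying observation is that frequencies can imitate a continuous density only where they are at least as dense as a certain critical lattice. The error is decided by what one does where $sp(w)$ falls below this threshold.

Section 2 gives background, Section 3 the construction, and Section 4 the results. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Throughout, $\Omega\subset\mathbb R^d$ is a compact convex set with nonempty interior and $\Omega=-\Omega$. We identify densities with measures. For a finite signed measure $\sigma$, put
$$\hat\sigma(u)=\int e^{-iu\cdot w}d\sigma(w),\qquad\|\sigma\|_\Omega^2=(2\pi)^{-d}\int_\Omega|\hat\sigma|^2 .$$
Plancherel's theorem gives $\|\psi\|_\Omega\le\|\psi\|_2$ for functions $\psi$. For weights $\Xi=(\xi_l)$ with $\xi_l\ge0$, let
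$$D(S,\Xi)=\Big\|p-\sum_l\xi_l\delta_{w_l}\Big\|_\Omega,$$
and write $D(S)$ when all $\xi_l=1/s$. By (1), $D=D^\Box$ when $\Omega=\Box b$.

Sequences may repeat points. A random sequence is *unbiased* if $\mathbb E\sum_l\delta_{w_l}=sp$, or equivalently $\mathbb Ek_S=k$. We study three infima over sequences of length $s$:
$$E_{\rm eq}(s)=\inf_SD(S)^2,\qquad E_{\rm un}(s)=\inf_{S\text{ unbiased}}\mathbb E\,D(S)^2,\qquad E_{\rm wt}(s)=\inf_{S,\Xi}D(S,\Xi)^2 .$$
Constants $C$, and those implicit in $\lesssim$, may depend on $d$, $\Omega$ and $p$, but never on $s$.

### 2.2 Related Work

The closest equal-weight results are due to Huang, Sun and Huang (2024) and Huang and Huang (2025). They obtain uniform error $1/s$, up to logarithms, for product densities whose marginal quantile functions have derivative $O(1/\min(t,1-t))$. This condition forces exponential tails, so it excludes the Laplacian and Matérn kernels. Without it, Huang and Huang (2025, Theorem 2.5) obtain pointwise mean square error $o(1/s)$.

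For weighted features, Dao, De Sa and Ré (2017) treat subgaussian spectra. Barnett, Greengard and Rachh (2023) analyze equispaced grids. For the Matérn kernel of smoothness $\nu\ge1/2$, their bounds give uniform error $s^{-2\nu/d}$ up to logarithms. They conjecture the exponent $2\nu/d+1/2$ for the root mean square error of these grids when aliasing is negligible. We show that this is the optimal exponent over all frequencies and nonnegative weights, and we find the constant.

The relation between bandlimited functions and lattice packings goes back at least to Petersen and Middleton (1962). Configurations whose spectrum has a gap around the origin are called *stealthy*; see Sütő (2005), Björklund (2026), and Cohen, Cohn and Viazovska (2026). These works concern homogeneous configurations, while our target density ranges over many orders of magnitude. Our lower bound uses the auxiliary functions of Cohn and Elkies (2003), and discards nonnegative off-diagonal terms as in the Cassels–Montgomery lemma (Montgomery, 1994).

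Our rounding step adapts Beck and Fiala (1981) and the cube method of Deville and Tillé (2004). Freezing the density on large cubes is a standard device in quantization theory (Zador, 1982).

### 2.3 Lattices and Packing Bounds: an Overview

The density of a lattice $\Lambda$ is its number of points per unit volume. Its reciprocal lattice is $\Lambda^*=\{u:u\cdot w\in2\pi\mathbb Z\text{ for all }w\in\Lambda\}$.

**Definition 1 (Critical Densities).** Let $\rho_+$ be the infimum of the densities of lattices with $\Lambda^*\cap\Omega=\{0\}$. Let $\rho_-$ be the supremum of $K(0)$ over even Schwartz functions $K\ge0$ with $\int K=1$ and $\hat K\le0$ outside $\Omega$.

**Proposition 2 (Boxes and Balls).** *We have $(4\pi)^{-d}\operatorname{Vol}\Omega\le\rho_-\le\rho_+<\infty$. For $\Omega=\Box b$,*
$$\rho_-=\rho_+=\prod_j\frac{b_j}{2\pi}.$$
*For a Euclidean ball of radius $b$ in dimension $d=8$ or $24$, we have $\rho_-=\rho_+=(b/(2\pi r_d))^d$, where $r_8=\sqrt2$ and $r_{24}=2$.*

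The same proof covers the disc, with $r_2=(4/3)^{1/4}$, if one uses the auxiliary function from the computer-assisted preprint of OpenAI (2026). Nothing else here depends on that preprint.

## 3 Lattice-Patch Feature Maps: Our Algorithm

In place of a product structure, we require that $p$ vary slowly on most of each large superlevel set. Put
$$V(t)=\operatorname{Vol}\{p>1/t\},\qquad\operatorname{osc}_R(w)=\sup_{|z|\le R}\Big|\frac{p(w+z)}{p(w)}-1\Big|.$$

**Definition 3 (Regular Density).** A continuous positive density $p$ is *regular of index* $\theta\in(0,1)$ if:

- **(R1)** $V(yt)/V(t)\to y^\theta$ as $t\to\infty$, for every $y>0$.
- **(R2)** $p(w+z)\le C(1+|z|)^Cp(w)$ for all $w,z$.
- **(R3)** $\operatorname{Vol}\{p>1/t,\ \operatorname{osc}_R>\delta\}=o(V(t))$ for all $R,\delta>0$.

**Proposition 4 (Examples).**

*(a) Suppose $p$ is continuous and positive, and $p(w)\sim\kappa|w|^{-d-\gamma}$ at infinity, with $\kappa,\gamma>0$. Then $p$ is regular with $\theta=d/(d+\gamma)$ and $V(t)\sim v_d(\kappa t)^\theta$, where $v_d$ is the volume of the unit ball.*

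*(b) The spectral density of $e^{-\|u\|_1/\ell}$ is regular with $\theta=1/2$ and*
$$V(t)\sim c_\ell\sqrt t\,(\log t)^{d-1},\qquad c_\ell=\frac{2(\pi\ell)^{-d/2}}{(d-1)!}.$$

Where $sp$ is large we use the following lemma, whose error does not grow with the mass.

**Lemma 5 (Rounding).** *Let $\tau\ge0$ be a measure of finite mass $m>0$ on a unit cube. There is a random measure $X\ge0$ of mass $m$ on that cube such that $\mathbb EX=\tau$ and, surely, $\sup_\Omega|\hat X-\hat\tau|\le C(\Omega)$. Either of the following can be arranged.*

*(a) If $m$ is an integer, $X$ is a sum of $m$ unit point masses.*

*(b) $X$ has at most $C(\Omega)(1+\log^+m)^d$ atoms.*

Elsewhere we use lattices, with a density that deliberately differs from $sp$. Let $x_\theta$ be the positive solution of
$$x^\theta(x+\tfrac12)^{1-\theta}=1-\theta.\tag{2}$$
The left side is increasing and $2^{-\theta}>1-\theta$, so $x_\theta$ is unique and less than $1/2$. Given $\rho>0$, set $y_0=\rho x_\theta$, $y_1=y_0+\rho/2$ and $\lambda=\rho-y_1>0$. Define
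$$g(y)=\begin{cases}-y,&0<y<y_0,\\ \rho-y,&y_0\le y<y_1,\\ \lambda,&y\ge y_1.\end{cases}\tag{3}$$
The adjusted density $y+g(y)$ is always either zero or at least $\rho$.

**Algorithm 1 (Lattice-Patch Fourier Features).**

*Input:* $p$, $s$, a lattice $\Lambda$ of density $\rho$ with $\Lambda^*\cap\Omega=\{0\}$, a threshold $H$, and an integer $L$.

1. Tile $\mathbb R^d$ by half-open cubes $Q$ of side $L$, and put $y_Q=\inf_Qsp$.
2. If $y_Q<y_0$, leave $Q$ empty.
3. If $y_0\le y_Q\le H$, dilate $\Lambda$ to density $y_Q+g(y_Q)$ and take its points in $Q$.
4. If $y_Q>H$, use Lemma 5(a) to place $\lfloor s\int_Up\rfloor$ points in each unit subcube $U$.
5. Add remote, widely separated points until there are $s$ in total.

We show below that steps 1–4 use at most $s$ points when $H$, $L$ and $s$ are taken large, in that order.

## 4 Theoretical Analysis and Sharp Average Case Error Bounds

Let $T(s)=\inf\{t:V(t)>s\}$. By regular variation, $V(T(s))\sim s$ (Bingham, Goldie and Teugels, 1987, Theorem 1.5.12). Define
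$$C_\theta=\frac{2x_\theta+\theta-1}{(1-\theta)(2-\theta)\,x_\theta^{\theta}}.$$
This constant is positive by (4) below. Our main result is the following.

**Theorem 6 (Optimal Average Case Error).** *Let $p$ be regular of index $\theta$. Suppose $\rho_-=\rho_+=\rho$, as holds for every box. Then, as $s\to\infty$,*
$$\begin{aligned}
\text{(a)}\quad&E_{\rm eq}(s)\sim C_\theta\,\rho^{2-\theta}\,\frac{V(s)}{s^2},\\
\text{(b)}\quad&E_{\rm un}(s)\sim\frac{\theta}{(1-\theta)(2-\theta)}\,\rho^{2-\theta}\,\frac{V(s)}{s^2},\\
\text{(c)}\quad&E_{\rm wt}(s)\sim\frac{\theta}{2-\theta}\,\rho^{2/\theta-1}\,\frac{s}{T(s)^2}.
\end{aligned}$$
*For general $\Omega$, each formula is an asymptotic lower bound with $\rho=\rho_-$ and an asymptotic upper bound with $\rho=\rho_+$.*

Multiplying by $(2\pi)^d/\operatorname{Vol}\Omega$ gives the smallest mean square kernel error over $\Omega$. The next two corollaries follow by substituting Proposition 4.

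**Corollary 7 (Laplacian Kernel).** *Let $k(u)=e^{-\|u\|_1/\ell}$, $\Omega=\Box b$ and $\rho=\prod_j(b_j/2\pi)$. Then $x_{1/2}=(\sqrt5-1)/4$, $C_{1/2}=0.2831\ldots$, and*
$$E_{\rm eq}(s)\sim C_{1/2}\,c_\ell\,\rho^{3/2}\frac{(\log s)^{d-1}}{s^{3/2}},\qquad E_{\rm wt}(s)\sim\frac{c_\ell^4\rho^3}{3}\,\frac{(2\log s)^{4(d-1)}}{s^3}.$$
*The formula for $E_{\rm un}$ is that for $E_{\rm eq}$ with $2/3$ in place of $C_{1/2}$.*

**Corollary 8 (Matérn Kernels).** *Let $p(w)=\kappa(2\nu/\ell^2+|w|^2)^{-\nu-d/2}$, where $\nu>0$ and $\kappa$ is the normalizing constant. With $\theta=d/(d+2\nu)$ and $\Omega,\rho$ as in Corollary 7,*
$$E_{\rm eq}(s)\sim C_\theta v_d\kappa^\theta\Big(\frac\rho s\Big)^{2-\theta},\qquad E_{\rm wt}(s)\sim\frac{d}{d+4\nu}\,\kappa^2v_d^{2/\theta}\Big(\frac\rho s\Big)^{1+4\nu/d}.$$
*The formula for $E_{\rm un}$ is that for $E_{\rm eq}$ with $\theta/((1-\theta)(2-\theta))$ in place of $C_\theta$.*

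For both families, equal weights beat Monte Carlo by a power of $s$ in every dimension. However, no $k_S$ attains the usual QMC error $s^{-1}(\log s)^{O(1)}$. Unbiasedness costs only a constant factor, about $2.35$ in mean square for the Laplacian kernel. Weights improve the exponent.

**Arbitrary Kernels and Worst-Case Error.** Lemma 5 also gives a bound that needs no regularity. Let $N(s)=\sum_U\min(1,s\int_Up)$, where $U$ runs over the cubes of the unit grid.

**Theorem 9 (General Densities).** *For every density $p$,*
$$E_{\rm un}(s)\le C(\Omega)N(s)/s^2=o(1/s).$$
*If $\int|w|^\gamma p<\infty$ for some $\gamma>0$, then for each $s\ge2$ some sequence satisfies $\sup_\Omega|k-k_S|\lesssim\sqrt{N(s)\log s}/s$. If $p$ is also regular, then for large $s$,*
$$\frac{\sqrt{V(s)}}s\lesssim\inf_S\sup_\Omega|k-k_S|\lesssim\frac{\sqrt{V(s)\log s}}s .$$

## 5 Conclusion and Future Work

For Laplacian and Matérn kernels, the minimal box discrepancy is now known up to a factor $1+o(1)$, for equal-weight, unbiased and weighted sequences. These results are asymptotic in fixed dimension, and we make no claim about moderate $s$ when $d$ is large. The Gaussian density is not regular, so only Theorem 9 applies to it. We leave open the exact constant for domains with $\rho_-<\rho_+$, and whether the factor $\sqrt{\log s}$ in Theorem 9 is needed.

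## Appendix A. Technical Details

### A.1 Proof of Proposition 2

Let $K$ and $\Lambda$ be as in Definition 1, with $\Lambda$ of density $n$. Poisson summation gives
$$K(0)\le\sum_\Lambda K=n\sum_{\Lambda^*}\hat K\le n.$$
Hence $\rho_-\le\rho_+$. Fine grids show that $\rho_+<\infty$.

For real even $\psi\in C_c^\infty(\Omega/2)$, the function $K=\hat\psi^2/\int\hat\psi^2$ is admissible, and $K(0)=(2\pi)^{-d}(\int\psi)^2/\int\psi^2$. Letting $\psi\to1_{\Omega/2}$ gives the lower bound on $\rho_-$. For a box it is matched by $\Lambda^*=(1+\varepsilon)\prod_jb_j\mathbb Z$ as $\varepsilon\to0$.

For $d=8,24$, Viazovska (2017) and Cohn et al. (2017) construct a real radial Schwartz function $F$ with $F(0)=\int F=1$, $\hat F\ge0$, and $F(u)\le0$ for $|u|\ge r_d$. Taking $\hat K(u)=F(r_du/b)$ gives $\rho_-\ge(b/(2\pi r_d))^d$. The $E_8$ and Leech lattices have covolume one and minimal length $r_d$. Taking $\Lambda^*$ to be their dilates by $(1+\varepsilon)b/r_d$ gives the matching bound on $\rho_+$. ∎

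### A.2 Proof of Proposition 4

(a) The formula for $V$ is immediate. Condition (R2) follows from $p\asymp(1+|w|)^{-d-\gamma}$. Condition (R3) follows because $\operatorname{osc}_R(w)\to0$ as $|w|\to\infty$.

(b) Here $p(w)=\prod_j\ell/(\pi(1+\ell^2w_j^2))$, and (R2) holds factor by factor. Let $W_d(y)=\operatorname{Vol}\{x:\prod_j(1+x_j^2)^{1/2}<y\}$, with $W_0=1$. We show by induction that
$$W_d(y)\sim2^dy(\log y)^{d-1}/(d-1)!.$$
Fix $B>0$. Logarithmic coordinates show that $\{\min_j|x_j|\ge B,\ \prod_j|x_j|<y\}$ has this asymptotic volume. When $\min_j|x_j|\ge B$, the two products differ by a factor of at most $(1+B^{-2})^{d/2}$. The part where some $|x_j|<B$ has volume at most $2dB\,W_{d-1}(y)$, which is of lower order. Letting $B\to\infty$ proves the claim.

Now $V(t)=\ell^{-d}W_d(\sqrt t\,(\ell/\pi)^{d/2})$, which gives the stated formula. The same lower-order estimate gives (R3), because $\operatorname{osc}_R(w)\le\delta$ once all $|w_j|$ are large. ∎

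### A.3 Proof of Lemma 5

Let $B=\max_\Omega\|u\|_1$ and let $c$ be the center of the cube. List the monomials $(w-c)^\alpha$ by increasing degree as $\phi_1=1,\phi_2,\dots$. On the cube, $|\phi_j|\le1$. A monomial of degree $r$ has index at most $(r+1)^d$.

Partition the cube into finitely many cells of side at most $1/(1+m)$. In each cell of positive mass $x_i$, draw a point $z_i$ from the normalized restriction of $\tau$. Then $\sum x_i\delta_{z_i}$ has mean $\tau$, and its Fourier transform is within $B$ of $\hat\tau$ on $\Omega$. We now modify the $x_i$.

(a) Suppose $n\ge2$ of the $x_i$ are not integers. Choose $v\ne0$, supported on these indices, with $\sum_iv_i\phi_j(z_i)=0$ for all $j<n$. Move $x$ along $v$ or $-v$ until one more coordinate becomes an integer, choosing the direction at random so that the step has mean zero. Repeat. The sum stays equal to $m$, so $n=1$ cannot occur, and we end with nonnegative integers.

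The moment $\sum_ix_i\phi_j(z_i)$ is unchanged while $n>j$. After that, at most $j$ coordinates move, each by at most one in total. So this moment changes by at most $j$. By the Taylor expansion of $e^{-iu\cdot(w-c)}$, the Fourier transform changes on $\Omega$ by at most $\sum_r(r+1)^dB^r/r!$.

(b) Let $r=\lceil e^2B+\log^+m\rceil$. While more than $r^d$ weights are positive, choose $v\ne0$ supported on them that annihilates all monomials of degree less than $r$. Since $\sum v_i=0$, the vector $v$ has entries of both signs. Take a mean-zero step along $\pm v$ until a weight vanishes. At the end there are at most $r^d$ atoms. By the Taylor remainder bound, the Fourier transform has changed on $\Omega$ by at most $2mB^r/r!\le2me^{-r}\le2$. ∎

### A.4 Proof of Theorem 6: Auxiliary Lemmas

Let $t\to\infty$, and write $f=tp$ and $V=V(t)$. For a fixed tiling by cubes of side $L$, let $\bar f$ equal $\inf_Qf$ on each cube $Q$. Put
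$$\langle\Phi\rangle=\int_0^\infty\Phi(y)\,\theta y^{-\theta-1}dy.$$

**Lemma 10.** *If $\Phi$ is piecewise continuous and $|\Phi(y)|\lesssim\min(y,y^{\theta/2})$, then both $\int\Phi(f)$ and $\int\Phi(\bar f)$ equal $(\langle\Phi\rangle+o(1))V$.*

*Proof.* By (R1), $\operatorname{Vol}\{f>y\}/V\to y^{-\theta}$. By (R3) the same holds for $\bar f$, since $\bar f\le f$ everywhere and $\bar f\ge(1-\delta)f$ where $\operatorname{osc}_{L\sqrt d}\le\delta$. This proves the claim when $\Phi$ has compact support in $(0,\infty)$.

Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) state that, for each $\delta>0$, we have $V(t/y)/V(t)\le2\max(y^{-\theta-\delta},y^{-\theta+\delta})$ whenever $t$ and $t/y$ are at least some $t_0$. Thus, for large $t$,
$$\operatorname{Vol}\{f>y\}\lesssim Vy^{-(1+\theta)/2}\quad(y\le1),\qquad\operatorname{Vol}\{f>y\}\lesssim Vy^{-3\theta/4}\quad(y\ge1).$$
The second bound also holds when $t/y<t_0$. Indeed, $p$ is bounded by (R2), so the set is empty unless $y\lesssim t$, and $V(t_0)/V\lesssim t^{-3\theta/4}$.

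Summing dyadically, values of $f$ or $\bar f$ outside $[\eta,1/\eta]$ contribute $O(\eta^{(1-\theta)/2}+\eta^{\theta/4})V$. Let $\eta\to0$. ∎

We next check that the profile (3) satisfies
$$\langle g\rangle=0,\qquad\langle g^2\rangle=\langle g^2-2\lambda g\rangle=C_\theta\rho^{2-\theta}.\tag{4}$$
For these functions, integration by parts gives $\langle\Phi\rangle=\int y^{-\theta}d\Phi(y)$. Hence $\langle g\rangle=\rho y_0^{-\theta}-y_1^{1-\theta}/(1-\theta)$, which vanishes by (2). The function $g^2-2\lambda g$ is continuous, with derivative $2\rho1_{y<y_0}+2(y-y_1)1_{y<y_1}$. Therefore
$$\langle g^2-2\lambda g\rangle=\frac{2\rho y_0^{1-\theta}}{1-\theta}-\frac{2y_1^{2-\theta}}{(1-\theta)(2-\theta)},$$
and (2) reduces this to $C_\theta\rho^{2-\theta}$.

The next lemma controls the errors caused by smoothing. For a family of functions $\phi=\phi_t$, write $\phi\approx0$ if for all $\eta,\varepsilon>0$ there are $R,\delta>0$, independent of $t$, such that
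$$\eta\le f(w)\le1/\eta\ \text{ and }\ \operatorname{osc}_R(w)\le\delta\quad\Longrightarrow\quad|\phi(w)|\le\varepsilon.$$
Write $\phi\approx\psi$ if $\phi-\psi\approx0$. Call $\phi$ *negligible* if it is continuous, $\phi\approx0$, and $|\phi|\lesssim\min(f,1/f)$.

**Lemma 11.**

*(i) If $\phi\approx0$ and $|\phi|\lesssim\min(f,1)$, then $\int|\phi|+\int\phi^2=o(V)$.*

*(ii) Let $M$ be a Schwartz function, and let $m(y)$ be the minimum of one or more of $y,1,1/y$. If $|\psi|\lesssim m(f)$, then $|M*\psi|\lesssim m(f)$.*

*(iii) Suppose also that $\int M=1$. If $|\psi|\lesssim1$ and $\psi\approx\Phi(f)$ for a bounded continuous $\Phi$, then $M*\psi\approx\Phi(f)$.*

*(iv) Let $\mu=\mu_t\ge0$ be finite measures with $\|\mu-f\|_\Omega^2=O(V)$. If $\phi$ is negligible, then $\int|\phi|\,d\mu+\int|\phi|f=o(V)$.*

*Proof.* (i) By Lemma 10, the set where $f\notin[\eta,1/\eta]$ contributes $O(\eta^{1-\theta}+\eta^\theta)V$ for large $t$. On the remaining set, $|\phi|\le\varepsilon$ outside a subset of volume $o(V)$, by (R3). Let $\varepsilon\to0$ and then $\eta\to0$.

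(ii) Applying (R2) in both directions gives $m(f(w+z))\lesssim(1+|z|)^Cm(f(w))$. Integrate against $|M(-z)|$.

(iii) If $\operatorname{osc}_{R+R'}(w)\le\delta\le1/2$ and $|z|\le R'$, then
$$|f(w+z)/f(w)-1|\le\delta,\qquad\operatorname{osc}_R(w+z)\le4\delta.\tag{5}$$
First choose $R'$ so that $\int_{|z|>R'}|M|$ is small. By (5) and the uniform continuity of $\Phi$ on $[\eta/2,2/\eta]$, we can then choose $R,\delta$ so that $\psi(w+z)$ is uniformly close to $\Phi(f(w))$ for $|z|\le R'$.

(iv) Put $\phi^\#(x)=\sup_{|w-x|\le1}|\phi(w)|$. This family is negligible by (R2) and (5). Choose a Schwartz function $G\ge0$ with $\int G=1$, $G(0)>0$ and $\hat G$ supported in $\Omega$, as in A.1. Then $|\phi(w)|\lesssim\int\phi^\#(x)G(x-w)dx$. Moreover $G*f\lesssim f$ and $\|G*(\mu-f)\|_2\le\|\mu-f\|_\Omega$. Hence
$$\int|\phi|\,d\mu\lesssim\int\phi^\#\,(G*\mu)\lesssim\int\phi^\#f+\|\phi^\#\|_2\|\mu-f\|_\Omega .$$
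Apply (i) to $\phi^\#f$ and to $\phi^\#$. ∎

Finally, we bound the error caused by joining lattice patches. Let $\Lambda$ have density $\rho$, with $\Lambda^*\cap\Omega=\{0\}$. Write $\Lambda_n$ for its dilate of density $n$, and $\delta_\Gamma$ for the counting measure of a set $\Gamma$.

**Lemma 12.** *For each cube $Q$ let $\tau_Q=c_Q(\delta_{\Lambda_{n_Q}+z_Q}-n_Q\,dw)$, where $\rho\le n_Q\le B$, $0\le c_Q\le B$, and $z_Q$ is arbitrary. Suppose at most $N_0$ of the $c_Q$ are nonzero. Then $Y=\sum_Q1_Q\tau_Q$ satisfies*
$$\|Y\|_\Omega^2+|Y(\mathbb R^d)|\le C(B,\Lambda,\Omega)\,N_0L^{d-1}.$$

*Proof.* Counting the lattice cells that meet $\partial Q$ gives $|\tau_Q(Q)|\lesssim L^{d-1}$. This bounds the second term.

Choose $\varepsilon>0$ with $\Lambda^*\cap(1+\varepsilon)\Omega=\{0\}$. Let $M$ be a Schwartz function such that $\hat M=1$ on $\Omega$ and $\hat M$ is supported in $(1+\varepsilon)\Omega$. For $n\ge\rho$, convexity shows that $\Lambda_n^*$ also meets $(1+\varepsilon)\Omega$ only at $0$. Poisson summation therefore gives $M*\tau_Q=0$.

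Let $\beta(x)$ be one plus the distance from $x$ to the cube boundaries. For $x\in Q$ we have $M*Y(x)=M*(Y-\tau_Q)(x)$. The measure $Y-\tau_Q$ vanishes on $Q$ and has uniformly bounded variation on unit balls. Hence $|M*Y|\lesssim\beta^{-2}$. Using $\beta(w)\le\beta(x)(1+|x-w|)$, we get
$$\|Y\|_\Omega^2\le\|M*Y\|_2^2\lesssim\iint\frac{|M(x-w)|}{\beta(x)^2}\,dx\,d|Y|(w)\lesssim\int\beta^{-2}d|Y|\lesssim N_0L^{d-1}.\qquad∎$$

### A.5 Proof of Theorem 6: Upper Bounds

Fix $\rho>\rho_+$. By dilation, there is a lattice $\Lambda$ of density exactly $\rho$ with $\Lambda^*\cap\Omega=\{0\}$. We prove each bound for this $\rho$, and then let $\rho\downarrow\rho_+$.

Take $H>\max(\rho,1/\rho)$. Limits are taken in the order $t\to\infty$, $L\to\infty$, $H\to\infty$. In this subsection $C$ is independent of $H$ and $L$, and $C_H$ is independent of $L$.

Call a cube *heavy* if $\bar f>H$ on it, and *light* otherwise. The heavy cubes have total volume $(H^{-\theta}+o(1))V$. By Lemma 11(i), the function $r_1=(f-\bar f)1_{\rm light}$ satisfies
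$$\int r_1+\int r_1^2=o(V).$$
Each construction below places lattice patches in $O_H(V/L^d)$ cubes. By Lemma 12, the difference $Y$ between these patches and their nominal densities satisfies
$$\|Y\|_\Omega^2+|Y(\mathbb R^d)|\le C_HV/L.\tag{6}$$

For a unit subcube $U$ of a heavy cube, put $m_U=\int_Uf$. In parts (a) and (b) we apply Lemma 5(a) to $(\lfloor m_U\rfloor/m_U)f1_U$, independently for each $U$. The resulting counting measure is $f1_{\rm heavy}-r_2+Z$. Here $Z$ has mean zero and total mass zero, and $0\le r_2\le f/m_U\le C$ on $U$ by (R2). Independence gives
$$\mathbb E\|Z\|_\Omega^2+\int r_2+\int r_2^2\le CH^{-\theta}V.\tag{7}$$

**(a) Equal weights.** Take $t=s$. Let $\mu_0$ be the counting measure from steps 1–4 of Algorithm 1, for a realization with $\|Z\|_\Omega^2\le CH^{-\theta}V$. Then
$$\mu_0-f=g(\bar f)1_{\rm light}-r_1-r_2+Y+Z.$$
By Lemma 10 and (4), the first term has integral $-(\lambda H^{-\theta}+o(1))V$. Its squared $L^2$ norm is at most $(C_\theta\rho^{2-\theta}+o(1))V$. Thus, for large $L$ and $s$, the number of missing points $\Delta=s-\mu_0(\mathbb R^d)$ lies in $[0,CH^{-\theta}V]$.

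For any finite signed measure $\sigma$, the Riemann–Lebesgue lemma gives
$$\|\sigma+\delta_w\|_\Omega^2\to\|\sigma\|_\Omega^2+(2\pi)^{-d}\operatorname{Vol}\Omega\qquad(|w|\to\infty).$$
So the missing points can be added one at a time, increasing the squared norm by at most $C\Delta$ in total. By the triangle inequality,
$$\limsup_{s\to\infty}\big(s^2E_{\rm eq}(s)/V\big)^{1/2}\le(C_\theta\rho^{2-\theta})^{1/2}+(C_H/L)^{1/2}+CH^{-\theta/2}.$$
This proves the upper bound in (a).

**(b) Unbiased sequences.** Again take $t=s$. We fill the light cubes as follows, translating each lattice uniformly at random modulo itself.

- If $\bar f<1/H$, leave the cube empty.
- If $1/H\le\bar f<\rho$, activate the cube with probability $\bar f/\rho$, and use $\Lambda$ if it is active.
- If $\rho\le\bar f\le H$, use $\Lambda_{\bar f}$.

The activations are coupled by systematic sampling, independently of the translations. That is, lay intervals of lengths $\bar f/\rho$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. The number selected is within one of its mean.

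Let $\mu_0$ count these points and those in the heavy cubes. Then
$$r:=f-\mathbb E\mu_0=\bar f1_{\bar f<1/H}+r_1+r_2\ge0.$$
With $m_r=\int r$, Lemma 10 and (7) give
$$m_r\ge\Big(\frac{\theta H^{\theta-1}}{1-\theta}-o(1)\Big)V,\qquad m_r+\|r\|_2^2\le C(H^{\theta-1}+H^{-\theta})V.$$
The deficit $\Delta=s-\mu_0(\mathbb R^d)$ has mean $m_r$. By (6), we surely have $|\Delta-m_r|\le\rho L^d+C_HV/L$. This is at most $m_r$ for large $L$ and $s$, so $0\le\Delta\le2m_r$.

Add $\Delta$ independent points with density $r/m_r$, and call their counting measure $\mu_1$. The full sequence has exactly $s$ points and is unbiased. Conditioning on $\Delta$ gives $\mathbb E\|\mu_1-r\|_\Omega^2\le Cm_r+\|r\|_2^2$. Finally,
$$\mu_0+\mu_1-f=(\rho1_{\rm active}-\bar f)1_{1/H\le\bar f<\rho}+Y+Z+(\mu_1-r).$$
The expected squared $L^2$ norm of the first term is at most $\int\bar f(\rho-\bar f)_+$. Lemma 10 and the triangle inequality finish the proof, because
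$$\langle y(\rho-y)_+\rangle=\frac{\theta\rho^{2-\theta}}{(1-\theta)(2-\theta)}.\tag{8}$$

**(c) Weighted sequences.** Fix $\eta\in(0,1)$ and take $t=((1-\eta)/\rho)^{1/\theta}T(s)$, so that $\rho V\sim(1-\eta)s$. Leave cubes with $\bar f<1$ empty. In the other light cubes use $\Lambda$, giving each point mass $\bar f/\rho$. In heavy cubes apply Lemma 5(b) to each $f1_U$ independently. As before, choose a realization whose error $Z$ has $\|Z\|_\Omega^2\le CH^{-\theta}V$.

The light cubes contain at most $(\rho+C/L+o(1))V$ atoms. By (R2), Cauchy–Schwarz and Lemma 10, the number of atoms in heavy cubes is at most
$$C\int_{\rm heavy}(1+\log f)^d\le C\operatorname{Vol}({\rm heavy})^{1/2}\Big(\int_{f>1}(1+\log f)^{2d}\Big)^{1/2}\le CH^{-\theta/2}V.$$
So the resulting measure $\mu$ has at most $s$ atoms for large $H$, $L$ and $s$. It satisfies
$$\mu-f=-\bar f1_{\bar f<1}-r_1+Y+Z,\qquad\int_{\bar f<1}\bar f^2\sim\frac{\theta}{2-\theta}V.$$
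Use the weights of $\mu/t$, padded with zeros. Since $V/t^2\sim(\rho/(1-\eta))^{2/\theta-1}s/T(s)^2$, letting $\eta\to0$ proves the upper bound in (c).

### A.6 Proof of Theorem 6: Lower Bounds

Fix $0<\rho<\rho_-$. We prove each bound for this $\rho$, and then let $\rho\uparrow\rho_-$.

Dilating a function from Definition 1 gives $\varepsilon\in(0,1)$ and an even Schwartz function $K\ge0$ with
$$\int K=1,\qquad K(0)=\rho,\qquad\hat K\le1_{(1-\varepsilon)\Omega}.$$
Fix also an even Schwartz function $G\ge0$ with $\int G=1$ and $\hat G$ supported in $\varepsilon\Omega$.

Let $\mu=\sum_{l\le s}m_l\delta_{w_l}$ with $m_l\ge0$, and put $\sigma=\mu-f$. Define the real function $h\in L^2$ by $\hat h=1_\Omega\hat\sigma$. Then $\int h^2=\|\sigma\|_\Omega^2$.

Given a continuous $A:(0,\infty)\to[0,1]$ with $A(y)\lesssim1/y$, set
$$a=G*A(f),\qquad J=K*(af).$$
Then $0\le a\le1$, and Lemma 11(ii)–(iii) gives
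$$a\lesssim\min(1,1/f),\qquad J\lesssim\min(f,1),\qquad a\approx A(f),\qquad J\approx A(f)f.\tag{9}$$

**Lemma 13 (Localized Packing Bound).** *We have*
$$\int a^2h^2\ge\rho\sum_la(w_l)^2m_l^2-2\int aJ\,d\mu+\int afJ.\tag{10}$$

*Proof.* The function $a$ and all its derivatives are bounded, and its distributional Fourier transform is supported in $\varepsilon\Omega$. Let $\psi$ be a Schwartz function with $\hat\psi$ supported in $(1-\varepsilon)\Omega$. Then $a\psi$ is Schwartz, with Fourier transform supported in $\Omega$. Hence $\int a\psi\,d\sigma=\int a\psi h$.

It follows that $\widehat{a\sigma}=\widehat{ah}$ almost everywhere on $(1-\varepsilon)\Omega$. Since $\hat K\le1_{(1-\varepsilon)\Omega}$,
$$\int a^2h^2\ge(2\pi)^{-d}\int\hat K\,|\widehat{a\sigma}|^2=\iint K(w-w')a(w)a(w')\,d\sigma(w)\,d\sigma(w').$$
Expand $\sigma=\mu-f$, and discard the nonnegative terms with $l\ne l'$ from the integral against $\mu\otimes\mu$. ∎

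The three bounds come from three choices of $A$. We begin with the two simpler ones.

**(b) Unbiased sequences.** Take $t=s$ and $m_l=1$, so that $\mathbb E\mu=f$. Take expectations in (10), and use (9) with Lemmas 10 and 11(i). This gives
$$s^2\,\mathbb ED(S)^2\ge\int(\rho a^2f-afJ)=\big(\langle A(y)^2y(\rho-y)\rangle+o(1)\big)V.$$
The right side does not depend on $S$. Let $A$ increase to $1_{(0,\rho)}$ and apply (8).

**(c) Weighted sequences.** Take $t=\rho^{-1/\theta}T(s)$, so that $V\sim s/\rho$. Choose $(S,\Xi)$ with $D(S,\Xi)^2\le E_{\rm wt}(s)+t^{-2}$, and put $m_l=t\xi_l$. The upper bound already proved gives $\|\sigma\|_\Omega^2=O(V)$.

Let $A(y)=\min(1,1/y)$. By (9), the function $a\,(J-\min(f,1))$ is negligible. Since $\min(f,1)\le1$, inequality (10) and Lemma 11 give
$$\|\sigma\|_\Omega^2\ge\sum_l\big(\rho a(w_l)^2m_l^2-2a(w_l)m_l\big)+\int\min(f,1)^2-o(V).$$
Each summand is at least $-1/\rho$, and $\langle\min(y,1)^2\rangle=2/(2-\theta)$. Therefore
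$$t^2D(S,\Xi)^2\ge-\frac s\rho+\frac{2V}{2-\theta}-o(V)=\Big(\frac\theta{2-\theta}-o(1)\Big)V.$$
Since $V/t^2\sim\rho^{2/\theta-1}s/T(s)^2$, this is the lower bound in (c).

**(a) Equal weights.** Take $t=s$ and $m_l=1$, and choose $S$ with $D(S)^2\le E_{\rm eq}(s)+s^{-2}$. Again $\|\sigma\|_\Omega^2=O(V)$. We now also have $\sigma(\mathbb R^d)=0$.

With the notation of (3), define
$$\alpha(y)=\begin{cases}1,&y<y_0,\\2(y_1-y)/\rho,&y_0\le y<y_1,\\0,&y\ge y_1,\end{cases}\qquad A=\sqrt\alpha,\qquad q=(1-\alpha)g.$$
All three functions are continuous. The function $q$ equals $0$ below $y_0$ and $\lambda$ above $y_1$. In particular,
$$1-A(y)\lesssim y,\qquad A(y)\lesssim1/y,\qquad|q(y)|\lesssim y,\qquad|q(y)-\lambda|\lesssim1/y.$$
Convolution with $G$ preserves constants. So Lemma 11(ii)–(iii) and (9) show that the functions
$$a^2-\alpha(f),\qquad aJ-\alpha(f)f,\qquad G*q(f)-q(f)$$
are negligible.

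We split $\int h^2$ into two parts. For the first, (10) and Lemma 11(i) and (iv) give
$$\int a^2h^2\ge\int\alpha(f)(\rho-2f)\,d\mu+\int\alpha(f)f^2-o(V).\tag{11}$$

For the second, use $h^2\ge2g(f)h-g(f)^2$ and then replace $a^2$ by $\alpha(f)$. The replacement costs $o(V)$ by Lemma 11(i) and Cauchy–Schwarz, because $g$ is bounded and $\|h\|_2^2=O(V)$. Thus
$$\int(1-a^2)h^2\ge2\int q(f)h-\int q(f)g(f)-o(V).\tag{12}$$
Since $G*h=G*\sigma$, we have $\int(G*q(f))h=\int(G*q(f))\,d\sigma$. Remove the smoothing on the left by Lemma 11(i), and on the right by Lemma 11(iv). Using $\sigma(\mathbb R^d)=0$, we obtain
$$\int q(f)h=\int(q(f)-\lambda)\,d\sigma+o(V).\tag{13}$$

Combining (11)–(13) gives
$$\|\sigma\|_\Omega^2\ge\int\Psi(f)\,d\mu+\int\Phi(f)-o(V),$$
where
$$\Psi=\alpha\,(\rho-2y)+2(q-\lambda),\qquad\Phi=\alpha y^2-2(q-\lambda)y-qg.$$
We evaluate these functions on the three ranges.

- For $y<y_0$, we have $\Psi=2(y_0-y)\ge0$ and $\Phi=y^2+2\lambda y$.
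- For $y_0\le y<y_1$, the identity $\alpha\rho=2(\rho-\lambda-y)$ gives $\Psi=0$ and $\Phi=(\rho-y)^2-2\lambda(\rho-y)$.
- For $y\ge y_1$, we have $\Psi=0$ and $\Phi=-\lambda^2$.

Hence $\Psi\ge0$ and $\Phi=g^2-2\lambda g$ everywhere. By Lemma 10 and (4),
$$s^2D(S)^2\ge\big(C_\theta\rho^{2-\theta}-o(1)\big)V(s).$$
This completes the proof of Theorem 6. ∎

### A.7 Proof of Theorem 9

Put $m_U=s\int_Up$. For each unit cube with $m_U\ge1$, apply Lemma 5(a) to $(\lfloor m_U\rfloor/m_U)\,sp1_U$, independently. The remaining part of $sp$ has integer mass $\sum_U(m_U-\lfloor m_U\rfloor)\le N(s)$. If this mass is positive, draw that many independent points from the normalized remainder.

The resulting sequence is unbiased and has length $s$. For each $u\in\Omega$, the quantity $s(k_S(u)-k(u))$ is a sum of at most $2N(s)$ independent centered terms, each bounded by $C(\Omega)$. Hence $\mathbb ED(S)^2\le C(\Omega)N(s)/s^2$. Dominated convergence gives $N(s)/s\to0$.

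Under the moment assumption, choose $R=Cs^{1/\gamma}$ so that $\int_{|w|>R}p\le1/(4s)$. With probability at least $3/4$, all $|w_l|\le R$. On this event, the values of $k-k_S$ at $u$ and $u'$ differ by at most $2R|u-u'|+1/(2s)$.

Take a net of $\Omega$ with mesh $1/(Rs)$ and $s^{O(1)}$ points. Apply Hoeffding's inequality to the real and imaginary parts, and take a union bound. With probability at least $3/4$, we have $|k-k_S|\le C\sqrt{N(s)\log s}/s$ on the net. Both events hold for some realization. Since $N(s)\ge1$, the uniform bound follows.

If $p$ is regular, then (R2) and Lemma 10 give $N(s)\asymp\int\min(1,sp)\asymp V(s)$. The lower bound follows from Theorem 6(a), because the maximum error is at least the root mean square error. ∎

## References

- H. Avron, V. Sindhwani, J. Yang and M. W. Mahoney. Quasi-Monte Carlo feature maps for shift-invariant kernels. arXiv:1412.8293, 2014.
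- A. Barnett, P. Greengard and M. Rachh. Uniform approximation of common Gaussian process kernels using equispaced Fourier grids. arXiv:2305.11065, 2023.
- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.
- N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
- M. Björklund. Stealthy point processes and lattice induction. arXiv:2607.25616, 2026.
- A. Cohen, H. Cohn and M. Viazovska. The stealthiest particle configurations in 8 and 24 dimensions. arXiv:2609.03121, 2026.
- H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Ann. of Math.* 157, 2003.
- H. Cohn, A. Kumar, S. D. Miller, D. Radchenko and M. Viazovska. The sphere packing problem in dimension 24. *Ann. of Math.* 185, 2017.
- T. Dao, C. De Sa and C. Ré. Gaussian quadrature for kernel features. *NIPS*, 2017.
- J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika* 91, 2004.
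- Y. Huang and Z. Huang. Randomized quasi-Monte Carlo features for kernel approximation. arXiv:2503.06041, 2025.
- Z. Huang, J. Sun and Y. Huang. Quasi-Monte Carlo features for kernel approximation. *ICML*, 2024.
- H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.
- OpenAI. A sharp Fourier certificate for planar circle packing. Preprint, github.com/openai/math, 2026.
- D. P. Petersen and D. Middleton. Sampling and reconstruction of wave-number-limited functions in N-dimensional Euclidean spaces. *Information and Control* 5, 1962.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- A. Sütő. Crystalline ground states for classical particles. *Phys. Rev. Lett.* 95, 2005.
- M. Viazovska. The sphere packing problem in dimension 8. *Ann. of Math.* 185, 2017.
- P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28, 1982.
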